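\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\opt}{{\sf OPT}}
\newcommand{\GVP}{{\sf GVP}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Graph Pricing: The Sherali-Adams Gap on Bounded Genus Graphs\\ and the Approximation Threshold on $k$-Partite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller puts a price on every vertex of a graph. Every edge is a consumer, who pays for its two endpoints if their total price is within her budget; parallel edges are allowed. Maximizing the revenue is the {\em graph vertex pricing} (\GVP) problem.

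Chalermsook, Kintali, Lipton and Nanongkai showed that $O(g/\epsilon)$ rounds of the Sherali-Adams hierarchy approximate \GVP{} within $1+\epsilon$ on graphs of genus $g$. We prove that this is optimal in $g$ and $\epsilon$ simultaneously, even for the Lasserre hierarchy. After $r\geq g+1$ rounds of either hierarchy, the worst integrality gap is $1+\Theta((g+1)/r)$, already on simple graphs of degree at most five with budgets $1$ and $3$. With $r=o(g)$ rounds and unrestricted budgets, the worst gap tends to $4$, polynomially fast in $r/g$. It also tends to $4$ when $r$ is sublinear in the treewidth.

For $k$-partite graphs with a given partition, the same authors obtained the ratio $4(k-1)/k$ for even $k$ and $4k/(k+1)$ for odd $k$. We show that beating these ratios by any constant is {\sf NP}-hard for every $k\ge2$, which settles the odd case. More generally, for every fixed graph $H$, the approximation threshold on graphs given with a homomorphism to $H$ is twice the fractional cut-covering number of $H$, unless ${\sf P}={\sf NP}$.
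\end{abstract}

\section{Introduction}

Suppose that a seller has an unlimited supply of several products, and that each of her consumers is interested in one particular pair of them. We draw the products as the vertices of a graph $G=(V,E)$ and the consumers as its edges, so consumers with the same pair are parallel edges. Edge $e$ has a budget $B_e$. The {\em graph vertex pricing} (\GVP) problem asks for prices $p:V\to\mathbb{R}_{\geq 0}$ maximizing
\[
\rev(p)=\sum_{e=uv\in E}\big(p(u)+p(v)\big)\cdot\one[\,p(u)+p(v)\leq B_e\,].
\]

The problem goes back to Guruswami et al.~\cite{GHK}, and Balcan and Blum~\cite{BB} gave a $4$-approximation. Under the Unique Games Conjecture, Khandekar et al.~\cite{KKMS} proved hardness $2-\epsilon$, and Lee~\cite{Lee} raised this to $4-\epsilon$. (A proof of the conjecture was recently announced~\cite{UGT}. We do not use it.) Lee also showed that the integrality gap stays above $4-\epsilon$ for $n^{\delta}$ rounds of the Sherali-Adams hierarchy, where $\delta=\delta(\epsilon)>0$ and $n$ is the number of vertices.

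Chalermsook, Kintali, Lipton and Nanongkai~\cite{CKLN} showed that structure in $G$ helps. Their Sherali-Adams relaxation is exact at level $w+1$ on graphs of treewidth $w$, and has gap $1+\epsilon$ at level $O(g/\epsilon)$ on graphs of genus $g$. They also beat the factor $4$ on $k$-partite graphs.

In this paper we ask how much room these three guarantees leave. For example, one might hope to pay for the handles of a surface only once, and use $O(g+1/\epsilon)$ rounds. One might also hope that tripartite graphs are easier than $4$-partite graphs, although the algorithm of~\cite{CKLN} has ratio $3$ on both. We rule out both possibilities, the second assuming ${\sf P}\neq{\sf NP}$.

\subsection{Our Results}

\paragraph{Bounded genus graphs:}
Let $\gap(g,r)$ be the supremum of the integrality gap of the level-$r$ Sherali-Adams relaxation over all instances of orientable genus at most $g$. Its behavior is governed by the ratio between $r$ and $g+1$.

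\begin{theorem}\label{thm:genus}
There are absolute constants $c,C>0$ such that for all $g\geq0$ and $r\geq2$, with $\rho=r/(g+1)$:
\begin{enumerate}
\item[(a)] if $\rho\geq1$, then $1+c/\rho\leq\gap(g,r)\leq1+C/\rho$;
\item[(b)] if $\rho\leq1$, then $4-C\rho^{c}\leq\gap(g,r)\leq4-c\rho$.
\end{enumerate}
The same bounds hold for the level-$r$ Lasserre relaxation. The lower bound in (a) holds on simple graphs of degree at most five with budgets in $\{1,3\}$.
\end{theorem}

So for all sufficiently small $\epsilon$, the number of rounds needed for gap $1+\epsilon$ is $\Theta((g+1)/\epsilon)$. The upper bound in (a) is the result of~\cite{CKLN}; see~\cite{MM,RWZ} for related upper bounds for other problems. The closest earlier lower bound that we know is Lee's, which applies when $r\leq g^{\delta(\epsilon)}$ and only to Sherali-Adams.

Replacing the crossings of a gap instance by gadgets dilutes the gap, a trade-off that Marx~\cite{Marx} used for planar approximation schemes. To lose only constant factors, we need a hard instance of size $N$ that can be drawn with $O(N^2/g)$ crossings on a surface of genus $g$. We get one by putting parity constraints on the tensor product of two expanders. The first factor determines the surface, and the second determines $\epsilon$.

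\paragraph{Bounded treewidth graphs:}
The instances behind (b), which have parallel edges and many different budgets, also show that a level proportional to the treewidth is needed to get any constant below $4$.

\begin{corollary}\label{cor:tw}
There are absolute constants $c,C>0$ such that for all $2\leq r\leq w$, some instance of treewidth at most $w$ has integrality gap at least $4-C(r/w)^c$ at level $r$ of both hierarchies.
\end{corollary}

\paragraph{$k$-partite graphs:}
A random partition argument in~\cite{CKLN}, combined with Lee's theorem, gives Unique Games hardness $4(k-1)/k-\epsilon$. This matches the algorithm only for even $k$. For $k=3$ it leaves the range from $8/3$ to $3$.

We find the threshold for a larger family of classes. Let $H$ be a simple graph with at least one edge. An {\em $H$-coloring} of $G$ is a homomorphism from $G$ to $H$. Let $\kappa(H)$ be the largest $\kappa$ for which some random cut of $H$ contains every edge with probability at least $\kappa$. The number $1/\kappa(H)$ is the {\em fractional cut-covering number}, or cubical chromatic number, of $H$~\cite{Samal}.

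\begin{theorem}\label{thm:H}
Fix $H$ and $\epsilon>0$, and consider instances (with parallel edges allowed) that are given with an $H$-coloring.
\begin{enumerate}
\item[(a)] There is a polynomial-time $2/\kappa(H)$-approximation algorithm, and the integrality gap at level two is at most $2/\kappa(H)$.
\item[(b)] Approximation within $2/\kappa(H)-\epsilon$ is {\sf NP}-hard.
\item[(c)] For every $r\geq2$, some such instance with $O_{H,\epsilon}(r)$ vertices has gap at least $2/\kappa(H)-\epsilon$ at level $r$ of both hierarchies.
\end{enumerate}
\end{theorem}

By symmetry, $\kappa(K_k)=\lfloor k^2/4\rfloor/\binom k2$. Hence the threshold on $k$-partite graphs is $4(k-1)/k$ for even $k$ and $4k/(k+1)$ for odd $k$, exactly the ratios of~\cite{CKLN}. For the cycle $H=C_{2\ell+1}$ it is $2+1/\ell$. Part (a) is a direct extension of~\cite{BB,CKLN}; our contribution is (b) and (c).

\paragraph{Organization:}
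Section~\ref{sec:prelim} defines the relaxations and shows how linear systems yield fractional solutions. Theorem~\ref{thm:genus}(a) is proved in Section~\ref{sec:genus}, and Theorem~\ref{thm:H} in Section~\ref{sec:partite}. Section~\ref{sec:low} derives Theorem~\ref{thm:genus}(b) and Corollary~\ref{cor:tw}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Relaxations:}
Budgets are positive integers, $P$ is the largest budget, and $[P]=\{0,\dots,P\}$. The level-$r$ Sherali-Adams relaxation (LP-$r$) of~\cite{CKLN} asks for a probability distribution $y(S,\cdot)$ on $[P]^S$ for every $S\subseteq V$ with $|S|\leq r$. For $S'\subseteq S$, the marginal of $y(S,\cdot)$ on $S'$ must be $y(S',\cdot)$. The objective is the sum, over all edges $uv$, of the expected payment of the edge under $y(\{u,v\},\cdot)$.

The level-$r$ Lasserre relaxation (SDP-$r$) is (LP-$2r$) with one more condition. Form the matrix indexed by the pairs $(S,\alpha)$ with $|S|\leq r$ and $\alpha\in[P]^S$, whose entry is $y(S\cup S',\alpha\cup\alpha')$ if $\alpha,\alpha'$ agree on $S\cap S'$, and $0$ otherwise. This matrix must be positive semidefinite.

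The integrality gap is the value of the relaxation divided by the optimal revenue $\opt$. We prove upper bounds for (LP-$r$) and lower bounds for (SDP-$r$), so every bound holds for both. Our roundings output integer prices and our upper bounds on $\opt$ allow real prices, so either convention for $\opt$ may be used.

\paragraph{Expanders:}
An {\em $(n,d,\lambda)$-expander} is a symmetric $n\times n$ matrix of nonnegative integers with row sums $d$, whose eigenvalues on the space orthogonal to the all-ones vector are at most $\lambda d$ in absolute value. For every $0<\lambda\leq1/2$ there is a $d\leq\lambda^{-O(1)}$ such that $(n,d,\lambda)$-expanders exist for all $n\geq1$ and can be built in polynomial time. Indeed, one takes powers of constant-degree expanders (see~\cite{HLW}). By the expander mixing lemma, the entries in a submatrix $S\times S'$ sum to at most $d|S||S'|/n+\lambda d\sqrt{|S||S'|}$.

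\paragraph{Linear systems:}
A {\em system} over a prime field $\F$ is a family of {\em constraints} $M_cx=b_c$, each consisting of several linear equations. A {\em combination of size $s$} is a row vector $\sum_c u_cM_c$ in which exactly $s$ of the coefficient vectors $u_c$ are nonzero. The {\em weight} of a vector is its number of nonzero entries. The system is {\em $s_0$-expanding} if every combination of size $s\leq s_0$ has weight at least $s/2$. A function of $x$ is {\em $J$-local} if it depends on at most $J$ variables.

The next lemma is the construction of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch} (see also~\cite{Tul}) in the form that we need.

\begin{lemma}\label{lem:pseudo}
Take a $16rJ$-expanding system in which each constraint involves at most $J$ variables. For every assignment $x$, let $p_x\in[P]^V$ be a pricing, such that each $p_x(v)$ is $J$-local. Suppose that
\[
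\rev(p_x)=W+\sum_i\phi_i(x)\qquad\text{for all }x,
\]
where each $\phi_i$ is $J$-local, and is nonnegative whenever $x$ satisfies a certain constraint $c_i$. Then (SDP-$r$) has value at least $W$.
\end{lemma}

\begin{proof}
Let $D=4rJ$. Call a row vector $\ell$ of weight at most $D$ {\em derived} if it equals a combination $\sum_c u_cM_c$ of size at most $4D$. By expansion, the size is then at most $2D$. The coefficients are unique, because two choices differ by a combination of size at most $4D$ and weight zero. So we may define $b(\ell)=\sum_c u_cb_c$. If $\ell,\ell'$ are derived and $\ell\pm\ell'$ has weight at most $D$, then it is derived, and $b(\ell\pm\ell')=b(\ell)\pm b(\ell')$.

Let $\zeta$ be a primitive $|\F|$-th root of unity and $\chi_\ell(x)=\zeta^{\ell x}$. The characters of weight at most $D$ are linearly independent, and their span contains all $D$-local functions. Define a linear functional on this span by $\pE\chi_\ell=\zeta^{b(\ell)}$ if $\ell$ is derived, and $\pE\chi_\ell=0$ otherwise. Then $\pE1=1$, and $\pE$ is real on real functions.

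On vectors of weight at most $D/2$, the relation ``$\ell-\ell'$ is derived'' is an equivalence. Choose a representative $\ell_K$ of each class $K$. If $f=\sum_\ell f_\ell\chi_\ell$ involves only such vectors, then
\[
\pE|f|^2=\sum_K\Big|\sum_{\ell\in K}f_\ell\,\zeta^{b(\ell-\ell_K)}\Big|^2\geq0 .
\]
In particular, $\pE$ is nonnegative on nonnegative $D/2$-local functions, since these are squares. It follows that $y(S,\alpha)=\pE\,\one[p_x|_S=\alpha]$ is feasible for (SDP-$r$). Its value is $\pE\rev(p_x)$.

The indicator $\one_c$ of constraint $c$ is the average of $\zeta^{u(M_cx-b_c)}$ over all $u$, so $\pE\one_c=1$. For a large number $A$, the function $\phi_i+A(1-\one_{c_i})$ is nonnegative and $2J$-local. Hence $\pE\phi_i\geq0$.
\end{proof}

\section{Graphs of Bounded Genus}\label{sec:genus}

In this section we prove Theorem~\ref{thm:genus}(a). We first build the gap instance, and then give a rounding procedure that matches it.

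\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For $g\geq0$ and $r\geq\max\{2,g+1\}$, there is an instance on a simple graph of genus at most $g$ and degree at most five, with budgets in $\{1,3\}$, on which (SDP-$r$) has gap $1+\Omega((g+1)/r)$.
\end{theorem}

We pass from a linear system to a formula embedded in a surface, then to an independent set instance, and finally to \GVP. All hidden constants in this section are absolute.

\paragraph{The linear system:}
The constraints are those of an expander code~\cite{SS}, with random right-hand sides.

\begin{lemma}\label{lem:system}
There is a constant $d_0$ with the following property. Let $n_1,n_2\geq1$, $N=n_1n_2$ and $d=d_0^2$. There is a system over $\F_2$ with $2N$ constraints, each on $d$ variables and with each variable in two constraints, such that:
\begin{enumerate}
\item[(i)] the system is $N/50$-expanding;
\item[(ii)] every assignment violates at least $N/5$ constraints;
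\item[(iii)] the constraints form $n_1$ blocks of size $2n_2$, and each block shares variables with at most $d_0$ other blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large constant $d_0$, let $X_i$ be an $(n_i,d_0,1/100)$-expander, $i=1,2$. Then $X_1\otimes X_2$ is an $(N,d,1/100)$-expander. Take the bipartite multigraph with this biadjacency matrix, and put a variable on every edge and a constraint on every vertex. A block consists of the vertices, on both sides, with a given first coordinate. This gives (iii).

By the Gilbert-Varshamov bound, there is a binary linear code of length $d$, dimension at least $2d/3$ and distance at least $d/20$. Let $M_c$ be its generator matrix, with the columns placed on the edges at $c$. Consider a combination whose nonzero coefficients lie on a set $S$ of $s\leq N/50$ vertices. Each vertex of $S$ contributes at least $d/20$ ones, and these cancel only on edges inside $S$. By the mixing lemma there are at most $ds^2/(4N)+ds/200\leq ds/100$ such edges. The weight is thus at least $ds/20-ds/50\geq s/2$, which proves (i).

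Choose the vectors $b_c$ independently and uniformly. A fixed assignment satisfies a fixed constraint with probability at most $2^{-2d/3}$. So the probability that some assignment satisfies at least $1.8N$ constraints is at most $2^{dN}\cdot2^{2N}\cdot2^{-1.2dN}<1$. This proves (ii).
\end{proof}

Set $J=6d$, and apply the lemma with
\[
n_1=\max\{1,\lfloor g/d_0\rfloor\}=\Theta(g+1),\qquad
n_2=\lceil800rJ/n_1\rceil=\Theta\big(r/(g+1)\big).
\]
The resulting system is $16rJ$-expanding.

\paragraph{The embedded formula:}
Write each constraint as a constant-size CNF formula with private auxiliary variables and at most three literals per clause. The auxiliary variables have {\em intended values}, which are functions of the $d$ variables of the constraint. If the constraint holds, the intended values satisfy its clauses. If it fails, no values do. Let $\Phi_0$ be the conjunction of these formulas.

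We draw the variable-clause incidence graph of $\Phi_0$ on a surface. (Thickened expanders appear in other lower bounds on surfaces, such as~\cite{CCMM}.) Take a disc for every block and a band for every pair of blocks that share a variable. Attach the bands orientably and cap the boundary cycles. The genus is at most the number of bands, which is $0$ if $n_1=1$ and at most $d_0n_1\leq g$ otherwise.

Put the clauses and auxiliary variables of each constraint in the disc of its block. Put each original variable in the disc of one of its two constraints. Run the edges in parallel along the bands, and draw them as straight segments in general position inside the discs. Each disc contains $O(n_2)$ segments, so there are $O(n_1n_2^2)$ crossings in total.

Lichtenstein's crossover~\cite{Lic} is a constant-size CNF formula with at most three literals per clause. Its incidence graph embeds in a disc, with four variables $z_1,z_2,z_1',z_2'$ on the boundary in this order. Values of these four extend to a satisfying assignment exactly when $z_1=z_1'$ and $z_2=z_2'$.

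The crossings split the edge from a variable $z$ to a clause into pieces. Put a new copy of $z$ on each piece. Tie the first copy to $z$ by two clauses expressing equality, and use the last copy in the clause in place of $z$. Finally, put a crossover at every crossing. The resulting formula $\Phi$ has size $O(n_1n_2^2)$, each variable occurs $O(1)$ times, and the incidence graph has genus at most $g$.

Extend the intended values to $\Phi$: a copy gets the value of its original, and each crossover gets a fixed satisfying extension. Then $\Phi$ has two properties.
\begin{enumerate}
\item[(F1)] Every intended value is $2d$-local. For every clause there is a constraint such that the intended values satisfy the clause whenever that constraint holds.
\item[(F2)] Every assignment violates at least $N/10$ clauses of $\Phi$.
\end{enumerate}
Property (F1) is immediate. For (F2), charge to a constraint $c$ its own clauses, and all equality and crossover clauses on the edges that lead to them. Each clause is charged to at most two constraints. If all clauses charged to $c$ hold, then the copies on these edges equal their originals, and so $c$ holds. Now use Lemma~\ref{lem:system}(ii).

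\paragraph{The independent set instance:}
We use the standard reduction, as in~\cite{Lic}. Replace a variable $z$ with $o\geq1$ occurrences by a cycle of length $2o+2$, whose vertices are marked $z$ and $\bar z$ alternately. Replace a clause by a clique on its literals. Join each clique vertex to its own cycle vertex marked with the opposite literal, respecting the cyclic order of the occurrences around the variable. The resulting graph $F$ is simple, has genus at most $g$ and $O(n_1n_2^2)$ vertices, and its degrees are between one and three. Let $I^*$ be the number of clauses plus half the total length of the cycles.

An assignment that violates $\nu$ clauses gives an independent set of size $I^*-\nu$: take the true literals on the cycles, and the first true literal of every satisfied clause.

Conversely, take an independent set of size $I^*-\nu$. Call a cycle {\em full} if the set contains half of it, and a clique {\em full} if the set meets it. At most $\nu$ cycles and cliques are not full. A full cycle determines a truth value, and we set the other variables arbitrarily. A clause is then satisfied if its clique and the cycles of its variables are full. So only $O(\nu)$ clauses are violated. By (F2), the independence number satisfies
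\begin{equation}\label{eq:alpha}
\alpha(F)\leq I^*-\Omega(N).
\end{equation}

\paragraph{The pricing instance:}
The reduction from vertex cover in~\cite{CKLN} uses parallel edges and budgets of order $|V|^2$. The following variant needs neither. Give every edge of $F$ budget $3$. To a vertex $v$ of degree $d_v$ in $F$, attach $d_v-1$ new leaves by edges of budget $1$. The graph stays simple, its genus does not change, and its degrees are at most five. Let $W_0=4|E(F)|-|V(F)|$.

\begin{claim}\label{clm:is}
Let $I$ be independent in $F$. Pricing $I$ at $2$, the rest of $F$ at $1$, and the new leaves at $0$ earns $W_0+|I|$. No pricing earns more than $W_0+\alpha(F)$.
\end{claim}

\begin{proof}
Given any prices, let $S=\{v\in V(F):p(v)>1\}$, and let $e(S)$ be the number of edges of $F$ inside $S$. An edge of $F$ pays at most $3$ if it meets $S$, and at most $2$ otherwise. A new edge at $v$ pays nothing if $v\in S$, and at most $1$ otherwise. So the revenue is at most
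\[
2|E(F)|+\sum_{v\in S}d_v-e(S)+\sum_{v\in V(F)\setminus S}(d_v-1)=W_0+|S|-e(S).
\]
Deleting one endpoint of each edge inside $S$ shows that $|S|-e(S)\leq\alpha(F)$. For the pricing in the claim we have $S=I$, and every payment attains its bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An assignment $x$ to the linear system gives intended values for $\Phi$. These give an independent set, and hence a pricing $p_x$. Each price depends on at most three variables of $\Phi$, so it is $J$-local. With $W=W_0+I^*$,
\[
\rev(p_x)=W-\sum_{\text{clauses }K\text{ of }\Phi}\one[\text{the intended values violate }K].
\]
By (F1) and Lemma~\ref{lem:pseudo}, (SDP-$r$) has value at least $W$. By \eqref{eq:alpha} and Claim~\ref{clm:is}, $\opt\leq W-\Omega(n_1n_2)$. Since $W=O(n_1n_2^2)$, the gap is $1+\Omega(1/n_2)=1+\Omega((g+1)/r)$.
\end{proof}

\subsection{Rounding}

We include a short proof of the upper bound of~\cite{CKLN}, since its two ingredients are needed again in Section~\ref{sec:low}.

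\begin{lemma}\label{lem:partition}
Suppose that $V$ has a random partition in which every part induces a graph of treewidth less than $r$, and every edge lies inside a part with probability at least $\beta\ge0$. Then $\opt$ is at least $\max\{\beta,(1+\beta)/4\}$ times the value of (LP-$r$).
\end{lemma}

\begin{proof}
Round an optimal solution $y$ on each part separately, as in~\cite{WJ,CKLN}. That is, go down a tree decomposition, and sample each bag from $y$ conditioned on the prices that it shares with its parent. By induction, the prices on every bag are distributed according to $y$. So an edge inside a part earns its LP contribution in expectation, which gives the factor $\beta$.

Now reset each part to price zero independently with probability $1/2$. An edge inside a part keeps half of its contribution. An edge $e=uv$ between two parts earns at least
\[
\tfrac14\,\E\big[p(u)\one[p(u)\leq B_e]\big]+\tfrac14\,\E\big[p(v)\one[p(v)\leq B_e]\big],
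\]
which is at least a quarter of its contribution. This gives the factor $(1+\beta)/4$.
\end{proof}

\begin{theorem}[Distel et al.~\cite{DHHW}]\label{thm:product}
Every simple graph of Euler genus $\gamma$ is a subgraph of a strong product $G_0\boxtimes\Pi\boxtimes K_{\max\{2\gamma,3\}}$, where $G_0$ has treewidth at most three and $\Pi$ is a path.
\end{theorem}

We apply this to the simple graph underlying $G$. As $\gamma\leq2g$, we may take the clique to be $K_\ell$ with $\ell=4(g+1)$.

If $r\geq8\ell$, let $t=\lfloor r/(4\ell)\rfloor$, and cut $\Pi$ into intervals of $t$ vertices with a random offset. Each resulting part of $V$ has a tree decomposition with bags of size at most $4t\ell\leq r$, and $\beta\geq1-1/t$. So the gap is at most $1+2/t=1+O(1/\rho)$. If $r<8\ell$, the partition into single vertices gives gap at most $4$, which is again $1+O(1/\rho)$. This completes the proof of Theorem~\ref{thm:genus}(a).

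\section{$k$-partite graphs and $H$-colorable graphs}\label{sec:partite}

In this section we prove Theorem~\ref{thm:H}. We write $\kappa=\kappa(H)$.

\subsection{Algorithm}

Let $R_v=\max_{z\geq0}z\cdot|\{e\ni v:B_e\geq z\}|$, and let $z_v\in[P]$ attain the maximum. Splitting each payment between the two endpoints shows that $\sum_vR_v$ bounds both $\opt$ and the value of (LP-$2$).

For each $S\subseteq V(H)$, price $v$ at $z_v$ if its color is in $S$, and at zero otherwise. Return the best of these pricings. For the analysis, draw $S$ from the distribution that defines $\kappa$, and complement it with probability $1/2$. For every edge $uv$, the color of $v$ is in $S$ and that of $u$ is not with probability at least $\kappa/2$. So the expected revenue is at least $\frac\kappa2\sum_vR_v$. This proves part (a).

\subsection{The reduction}

A {\em game} is a $\Delta$-regular bipartite multigraph with $n$ vertices on each side, together with alphabets $\Lambda,\Sigma$ and a map $\pi_e:\Lambda\to\Sigma$ for every edge. A labeling gives a label $\tau_u\in\Lambda$ to each left vertex and $\sigma_w\in\Sigma$ to each right vertex. It {\em satisfies} $e=(u,w)$ if $\pi_e(\tau_u)=\sigma_w$. The {\em value} of the game is the largest fraction of edges satisfied by a labeling.

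Fix a prime $q$. We turn a game into an $H$-colored instance whose revenue, after scaling, behaves as follows.

\begin{lemma}\label{lem:reduction}
If the game has value $1$, then $\opt\geq1-2/q$. If it has value at most $q^{-4}$, then $\opt\leq\kappa/2+10/q$.
\end{lemma}

Budgets that grow geometrically along an acyclic digraph come from Khandekar et al.~\cite{KKMS}. Lee~\cite{Lee} composed a dictatorship test with an acyclic digraph of Alon et al.~\cite{ABGLS} that has no large directed cut. We follow his two-level plan with an $H$-colored version of that digraph. In place of the dictatorship test we use a gadget in the spirit of Feige's partition systems~\cite{Feige}, concatenated with an expander as in~\cite{Mos}. This gadget accepts any game, which is what lets us reach a linear number of rounds.

\paragraph{The digraph:}
By LP duality, there is a rational distribution $\mu$ on the edges of $H$ under which every cut has measure at most $\kappa$. Let $L=q^2$. Choose $z\in\{1,\dots,L^2\}$ and $o,o'\in\{1,\dots,L\}$ uniformly, and a uniformly oriented edge $(c,c')$ from $\mu$, all independently. Put $\mathbf a=(z+o,c)$ and $\mathbf b=(z+o',c')$. Note that $(\mathbf a,\mathbf b)$ and $(\mathbf b,\mathbf a)$ have the same distribution.

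The {\em nodes} are the pairs $a=(j,c)$ with $1\leq j\leq L^2+L$ and $c\in V(H)$. We call $j(a)=j$ the {\em layer} of $a$, and $c$ its color. If $j(a)>j(b)$, the arc $(a,b)$ gets weight
\[
\omega(a,b)=2\Pr[\mathbf a=a,\ \mathbf b=b].
\]
The total weight is $1-1/L$, and arcs of positive weight join colors that are adjacent in $H$.

\paragraph{The gadget:}
Embed $\Sigma$ in $\F_q^\nu$ with $\nu$ as small as possible, and let $\cH$ be the set of affine maps $\F_q^\nu\to\F_q$. Then $|\cH|\leq q^2|\Sigma|$, and the values of a random $h\in\cH$ are uniform and pairwise independent. Let $\Omega$ be the set of pairs $(w,h)$, where $w$ is a right vertex and $h\in\cH$.

Take an $(n,d,1/q)$-expander with $d=q^{O(1)}$, and use it to give each right vertex $w$ a list $\Gamma_1(w),\dots,\Gamma_d(w)$ of left vertices. Let $T=|\Lambda|^d$, and identify each $t\in\{1,\dots,T\}$ with a tuple $(t_1,\dots,t_d)\in\Lambda^d$. For $v=(w,h)\in\Omega$, define a distribution $N(v,t)$ on $\Omega$:
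\begin{enumerate}
\item pick $i\in\{1,\dots,d\}$, and then a game edge $e=(\Gamma_i(w),w')$ at $\Gamma_i(w)$, both uniformly;
\item pick $h'\in\cH$ uniformly subject to $h'(\pi_e(t_i))=0$, and output $(w',h')$.
\end{enumerate}
For fixed $t$ and uniform $v$, the vertex $w'$ is uniform. Therefore
\begin{equation}\label{eq:spread}
\Pr_{v\in\Omega,\ v'\sim N(v,t)}[v'=v_0]\leq q/|\Omega|\qquad\text{for every }v_0\in\Omega .
\end{equation}

\paragraph{The instance:}
The products are the pairs $(a,v)$, where $a$ is a node and $v\in\Omega$. Such a product gets the color of $a$. Let $B_{j,t}=q^{jT+t}$. For every arc $(a,b)$, every $t$ and all $v,v'\in\Omega$, join $(a,v')$ to $(b,v)$ by consumers of budget $B_{j(b),t}$. Their number is
\[
A\cdot\frac{\omega(a,b)\cdot N(v,t)(v')}{|\Omega|\cdot B_{j(b),t}},
\]
where $A$ is a common denominator of all these fractions. For fixed $H,q,\Lambda,\Sigma$, the instance can be built in polynomial time. We measure revenue in units of $A$. With $\psi(y)=y\cdot\one[y\leq1]$, this gives
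\begin{equation}\label{eq:rev}
\rev(p)=\sum_{(a,b)}\omega(a,b)\ \E_{v\in\Omega}\sum_{t=1}^T\E_{v'\sim N(v,t)}\ \psi\!\left(\frac{p(a,v')+p(b,v)}{B_{j(b),t}}\right).
\end{equation}

The analysis rests on one property of the digraph and one of the gadget.

\begin{claim}\label{clm:dag}
For any numbers $\alpha_a\in[0,1]$, we have $\sum_{(a,b)}\omega(a,b)\,\alpha_a(1-\alpha_b)\leq\kappa/2+1/L$.
\end{claim}

\begin{claim}\label{clm:gadget}
If the game has value at most $q^{-4}$, then every $f:\Omega\to[0,1]$ satisfies
\[
\E_{v\in\Omega}\Big(\max_t\E_{v'\sim N(v,t)}f(v')-\E f\Big)_+\leq3/q .
\]
\end{claim}

We first deduce the lemma, and then prove the claims.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
{\em Completeness.} Given any labeling, let $Z=\{(w,h):h(\sigma_w)=0\}$. This is exactly a $1/q$ fraction of $\Omega$. For $v=(w,h)$, let $t(v)=(\tau_{\Gamma_1(w)},\dots,\tau_{\Gamma_d(w)})$. Set
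\begin{equation}\label{eq:honest}
p(b,v)=\begin{cases}0&\text{if }v\in Z,\\ \min\{P,B_{j(b),t(v)}\}&\text{otherwise.}\end{cases}
\end{equation}
The cap at $P$ affects only nodes that no arc of positive weight enters.

In \eqref{eq:rev}, fix an arc of positive weight, the point $v$, and the choices $i,e$ of Step~1, which do not depend on $t$. Let $\Psi=\sum_t\E_{h'}\psi(\cdot)$ be the remaining expression. Suppose that $e$ is satisfied and $v\notin Z$. For $t=t(v)$, Step~2 always outputs a point of $Z$, and so this term of $\Psi$ equals $1$. Thus
\begin{equation}\label{eq:local}
\Psi\geq\one[v\notin Z]\qquad\text{whenever $e$ is satisfied.}
\end{equation}
If all edges are satisfied, the revenue is at least $(1-1/L)(1-1/q)\geq1-2/q$.

{\em Soundness.} Take any real prices $p$. Let $f_a(v)=\one[p(a,v)\leq q^{j(a)T}]$ and $\alpha_a=\E f_a$. In a term of \eqref{eq:rev}, write $y'=p(a,v')/B_{j(b),t}$ and $y=p(b,v)/B_{j(b),t}$. Since $B_{j(b),t}\leq q^{j(a)T}$, the consumer can buy only if $f_a(v')=1$. Hence
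\[
\psi(y'+y)\leq\psi(y')+y\cdot\one[y\leq1/q]+f_a(v')\cdot\one[1/q<y\leq1].
\]
We bound the contributions of the three summands to \eqref{eq:rev}.

For the first, \eqref{eq:spread} lets us make $v'$ uniform at the cost of a factor $q$. The arcs from $a$ into any one layer have total weight at most $2\Pr[\mathbf a=a]/L$, because $o'$ is independent of $(z,o,c)$. The budgets $B_{j,t}$ are distinct powers of $q$, so $\sum_{j,t}\psi(p(a,v')/B_{j,t})\leq2$. The contribution is thus at most $4q/L=4/q$.

For the second, the sum over $t$ is a geometric series, and the contribution is at most $2/q$.

For the third, fix $(b,v)$. The condition $1/q<y\leq1$ holds for at most one $t$, and only if $f_b(v)=0$. By the two claims, the contribution is at most
\[
\sum_{(a,b)}\omega(a,b)\,\E_v\Big[(1-f_b(v))\max_t\E_{N(v,t)}f_a\Big]
\leq\sum_{(a,b)}\omega(a,b)\,\alpha_a(1-\alpha_b)+\frac3q\leq\frac\kappa2+\frac4q .
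\]
The three bounds add up to $\kappa/2+10/q$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:dag}]
Let $\cut(s,s')=s(1-s')+s'(1-s)$, so that $2s(1-s')=\cut(s,s')+s-s'$. The sum in the claim equals
\[
\E\big[\one[o>o']\cut(\alpha_{\mathbf a},\alpha_{\mathbf b})\big]+\E\big[\one[o>o'](\alpha_{\mathbf a}-\alpha_{\mathbf b})\big].
\]
By symmetry, the first term is at most $\frac12\E\cut(\alpha_{\mathbf a},\alpha_{\mathbf b})$. Fix $z$, and let $\bar\alpha_c=\E_o\,\alpha_{(z+o,c)}$. As $o$ and $o'$ are independent, the conditional expectation of $\cut(\alpha_{\mathbf a},\alpha_{\mathbf b})$ is $\E_\mu\cut(\bar\alpha_c,\bar\alpha_{c'})$. This is the expected measure of the cut obtained by choosing each color $c$ independently with probability $\bar\alpha_c$. So it is at most $\kappa$.

For the second term, fix $o$ and $o'$. The colors $c,c'$ have the same distribution and are independent of $z$. The layers $z+o$ and $z+o'$ are at total variation distance at most $L/L^2$. So this term is at most $1/L$.
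\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:gadget}]
For a right vertex $w$ and $\sigma\in\Sigma$, let
\[
m(w)=\E_hf(w,h),\qquad \delta(w,\sigma)=\E_h[f(w,h)\mid h(\sigma)=0]-m(w).
\]
The functions $h\mapsto(q\one[h(\sigma)=0]-1)/\sqrt{q-1}$ are orthonormal, so Bessel's inequality gives $\sum_\sigma\delta(w,\sigma)^2\leq q$. Hence the list $\mathcal L(w)=\{\sigma:\delta(w,\sigma)>1/q\}$ has at most $q^3$ elements.

For a left vertex $u$, and a uniformly random edge $e=(u,w')$ at $u$, let
\[
\bar m(u)=\E_e\,m(w'),\qquad\theta(u)=\max_{\tau\in\Lambda}\Pr_e[\pi_e(\tau)\in\mathcal L(w')].
\]
Give each left vertex a maximizing label, and each right vertex a random element of its list (any label if the list is empty). In expectation this satisfies at least a fraction $q^{-3}\,\E\theta$ of the edges. So $\E\theta\leq1/q$.

Since $\delta\leq1$ always, for $v=(w,h)$ and every $t$ we have
\[
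\E_{N(v,t)}f\leq\E_i\,\bar m(\Gamma_i(w))+1/q+\E_i\,\theta(\Gamma_i(w)).
\]
By regularity $\E\bar m=\E f$. The eigenvalue bound and Cauchy-Schwarz then give $\E_w|\E_i\bar m(\Gamma_i(w))-\E f|\leq1/q$. Averaging over $w$ proves the claim.
\end{proof}

\subsection{Hardness}

For every $\gamma>0$ there are alphabets for which it is {\sf NP}-hard to distinguish biregular projection games of value $1$ from those of value at most $\gamma$~\cite{ALMSS,Raz,Feige}. To make the two sides equally large, replace each vertex by as many copies as there are vertices on the other side, and each edge by a complete bipartite graph. The value does not change: labelings lift to the copies, and conversely each vertex can take the label of a random copy.

With $\gamma=q^{-4}$, Lemma~\ref{lem:reduction} shows that any ratio below $(1-2/q)/(\kappa/2+10/q)$ is {\sf NP}-hard to achieve. Taking $q$ large proves part (b).

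\subsection{Integrality gap}

Part (c) follows from the next statement by taking $q$ large.

\begin{theorem}\label{thm:gapH}
There is an absolute constant $C_0$ such that for every $H$, every prime $q$ and every $r\geq2$, some $H$-colored instance has fewer than $(q|V(H)|)^{C_0}r$ vertices and adjacent pairs of vertices in total, and has gap at least $(1-2/q)/(\kappa/2+10/q)$ for (SDP-$r$).
\end{theorem}

\begin{proof}
We apply the reduction to a random system of the kind used in~\cite{Sch,Tul}. Let $Q$ be a prime between $q^8$ and $2q^8$. We fix $n$ later. Choose independent uniform permutations $\eta_\xi$ of $\{1,\dots,n\}$ and shifts $z_{u,\xi}\in\F_Q$, for all $\xi\in\F_Q$ and $1\leq u\leq n$. The variables are $x_1,\dots,x_n\in\F_Q$, and constraint $u$ says that
\[
\xi\mapsto x_{\eta_\xi(u)}-z_{u,\xi}\quad\text{is an affine function on }\F_Q .
\]
We write this with a full-rank parity check matrix for the affine functions. Every nontrivial combination of its rows has weight at least three, since an affine function can take arbitrary values at two points.

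In the corresponding game, $\Lambda$ is the set of affine functions and $\Sigma=\F_Q$. For each pair $(u,\xi)$ there is an edge from $u$ to $\eta_\xi(u)$, with the map $\tau\mapsto\tau(\xi)+z_{u,\xi}$. So $\Delta=Q$.

{\em Expansion.} Fix $s\leq n/Q$ constraints, and reveal their $Qs$ indices $\eta_\xi(u)$ one at a time. Given the past, each index repeats an earlier one with probability at most $Qs/n$. Let $s'=\lfloor5s/4\rfloor+1$. The probability that some set of $s$ constraints has more than $5s/4$ repeats is at most
\[
\binom ns\binom{Qs}{s'}\Big(\frac{Qs}n\Big)^{s'}
\leq\Big(\frac{\mathrm en}s\Big)^s\Big(\frac{\mathrm eQ^2s}n\Big)^{5s/4}\leq4^{-s},
\]
provided that $s\leq s_0:=n/(4^4\mathrm e^9Q^{10})$. These bounds sum to less than one, so we can fix permutations for which this happens for no $s\leq s_0$.

A combination of size $s\leq s_0$ has nonzero coefficients on at least $3s$ pairs $(u,\xi)$. At most $5s/2$ of them share their variable with another pair of these $s$ constraints. Hence the weight is at least $s/2$, and the system is $s_0$-expanding.

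{\em Value.} Over the choice of the shifts, a fixed labeling satisfies each of the $nQ$ edges independently with probability $1/Q$. The probability that some labeling satisfies at least $n\sqrt Q$ edges is at most $Q^{3n}(\mathrm e/\sqrt Q)^{n\sqrt Q}$, which is less than one as $Q\geq256$. So we can fix shifts for which the value is at most $Q^{-1/2}\leq q^{-4}$. By Lemma~\ref{lem:reduction}, $\opt\leq\kappa/2+10/q$.

{\em Fractional solution.} Given $x$, let $\sigma_w=x_w$, and let $\tau_u$ be the affine function that satisfies the edges $(u,0)$ and $(u,1)$. If constraint $u$ holds, then all edges at $u$ are satisfied. Let $p_x$ be the pricing \eqref{eq:honest}, and let $J=2d+Q+2$. Each price, and each function $\Psi-\one[v\notin Z]$, depends on at most $d$ left labels and two right labels. So all of them are $J$-local.

For every $x$, the set $Z$ is a $1/q$ fraction of $\Omega$. Therefore $\rev(p_x)$ equals $(1-1/L)(1-1/q)$ plus a nonnegative combination of the functions $\Psi-\one[v\notin Z]$. By \eqref{eq:local}, each of these is nonnegative when the constraint at the left end of its edge $e$ holds. Choose the least $n$ with $s_0\geq16rJ$. Lemma~\ref{lem:pseudo} then shows that (SDP-$r$) has value at least $1-2/q$.

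{\em Size.} There are $(L^2+L)|V(H)|$ nodes. Each node carries $n|\cH|$ products, and each arc gives at most $ndQ|\cH|^2$ adjacent pairs. All of $L,d,Q,|\cH|$ and $n/r$ are $q^{O(1)}$.
\end{proof}

\section{Integrality gap at levels below the genus or the treewidth}\label{sec:low}

We now prove Theorem~\ref{thm:genus}(b) and Corollary~\ref{cor:tw}.

\paragraph{Lower bound:}
Apply Theorem~\ref{thm:gapH} with $H=K_q$, for which $\kappa\leq1/2+1/q$. The gap is $4-O(1/q)$. Parallel edges affect neither genus nor treewidth. The genus is at most the number of adjacent pairs, and the treewidth is at most the number of vertices. So both are less than $q^{2C_0}r$.

Let $q$ be the largest prime not exceeding $\rho^{-1/(2C_0)}$. Then the genus is at most $g$, and by Bertrand's postulate the gap is $4-O(\rho^{1/(2C_0)})$. If there is no such prime, then $\rho$ is bounded below by a constant, and the bound is trivial for large $C$. The same argument with $r/w$ in place of $\rho$ proves Corollary~\ref{cor:tw}.

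\paragraph{Upper bound:}
Let $r\leq g+1$, and use Theorem~\ref{thm:product} with $\ell=4(g+1)$. If $r<16$, note that $G_0\boxtimes\Pi\boxtimes K_\ell$ is $8\ell$-colorable. Theorem~\ref{thm:H}(a) then bounds the gap by $4(1-1/(8\ell))=4-\Omega(\rho)$.

If $r\geq16$, let $t=\lfloor r/8\rfloor$, and round $\ell$ up to a multiple of $t$. Split $K_\ell$ uniformly at random into groups of size $t$. Independently, cut $\Pi$ into intervals of two vertices with a random offset. Partition $V$ according to group and interval. Each part has a tree decomposition with bags of size at most $8t\leq r$. Each edge lies inside a part with probability at least $\frac12\cdot\frac{t-1}{\ell-1}=\Omega(\rho)$. By Lemma~\ref{lem:partition}, the gap is at most $4-\Omega(\rho)$. \qed

\section{Open Problems}

For $\rho\leq1$ we have placed $4-\gap(g,r)$ between two powers of $\rho$, and we do not know the right exponent. Our instances in that range rely on parallel edges, and the rate may be different on simple graphs.

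The algorithm in Theorem~\ref{thm:H} needs the coloring. If $G$ is only promised to be $k$-colorable, one can instead cut a vector coloring~\cite{KMS} by a random hyperplane, which gives the ratio $2\pi/\arccos(-1/(k-1))+\epsilon$. For $k=3$ this is $3+\epsilon$, so the threshold does not change. Does hiding the partition make the problem harder for $k\geq4$?

\end{document}
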